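\documentclass[11pt,letterpaper]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Approximate MSE Formula\\ for Complete Subset Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{LS}, the approximate mean squared error (MSE) formula for the complete subset averaging (CSA) two-stage least squares estimator. We expand the estimator around the instrument that its first stage would produce in the absence of noise. The Gauss--Markov decomposition then gives the variance of the linear term exactly, and one elementary lemma on bilinear forms controls the second-order term. The remainder is shown to be negligible relative to the MSE criterion itself, as the theorem asserts, whereas the original argument compares it with a quantity that can be of larger order. The proof needs no leverage condition, gives a rate, and also yields the formula for irrelevant instruments.
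\end{abstract}

\section{Introduction}

Adding instruments to a two-stage least squares (2SLS) regression lowers its asymptotic variance and raises its bias. \citet{DN} weigh the two effects by an approximate mean squared error (MSE), computed from an expansion in the manner of \citet{Nagar}. Criteria of this kind are also available for first stages based on nested model averaging \citep{KO}, shrinkage \citep{Okui}, and regularization \citep{Carrasco}.

\citet{LS}, henceforth LS, bring the complete subset regressions of \citet{EGT} to this problem.\footnote{All references to statements and proofs in LS are to the arXiv version dated August 21, 2020.} Their complete subset averaging (CSA) 2SLS estimator averages the first-stage fit over all subsets of $k$ instruments, and their main result, Theorem 1, gives its approximate MSE. The obstacle is that an average $P^k$ of projections need not be a projection. As LS explain, this puts the estimator outside the decomposition lemmas of \citet{DN} and \citet{KO}. Their proof, the only one we know of, carries the expansion one order further and evaluates fifteen conditional expectations, several of which then cancel. It rests on two lemmas with fifteen parts in all, three of them quoted from \citet{DN}.

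This paper makes three contributions. First, we prove the theorem from two exact identities and one elementary moment lemma. No result from the many instruments literature is used. Second, we close a gap. The theorem compares the remainder with the trace of the MSE criterion, but the proof in LS compares it with another quantity, and an example in Section \ref{sc:orth} shows that the ratio of that quantity to the trace can diverge. Our proof gives the stated comparison, with a rate and with one assumption fewer. Third, the same argument applies when the subsets do not approximate the optimal instrument on average. The formula of LS for irrelevant instruments, their Theorem 3, follows in a few lines.

The simplification comes from the choice of the point of expansion. Let $f$ be the matrix of optimal instruments. LS expand the inverse of $X'P^kX/N$ around $f'f/N$, and so must keep track of powers of $f'(I-P^k)f/N$. That matrix is constant given the exogenous variables, and there is no need to expand in it. We expand around $f'P^kf/N$. The leading term is then the error of a linear unbiased estimator in a regression on $f$, and the variance term in the formula of LS is, up to normalization, the amount by which its variance exceeds the Gauss--Markov bound.

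Our scope is limited in two ways. We keep the homoskedasticity assumption of LS. We also do not revisit their Theorem 2 on the data-driven choice of $k$, which is a separate result about estimating the criterion.

The ingredients have precedents. The decomposition of the linear term is the textbook proof of the Gauss--Markov theorem, and the same orthogonality underlies \citet{Hausman}. LS record the residual form of their variance term when they interpret it, although their proof does not start from it. Our moment lemma is the usual count of coinciding indices, as in Lemma A.3 of \citet{DN}; see \citet{Whittle} for general bounds of this type. The closest recent work is \citet{MNS}, who derive an approximate MSE for a Lasso first stage with one endogenous regressor. Their criterion is normalized by the cross-moment of the fitted and optimal instruments, and it measures approximation error by the residual from regressing the former on the latter. These are scalar counterparts of the matrices $G$ and $V(k)$ below, and their criterion has the form of our $S_G(k)$. Their theorem does not cover CSA-2SLS.

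Section \ref{sc:model} sets up the model, Section \ref{sc:mse} states the theorem, and Section \ref{sc:other} gives the extensions and the example. All proofs are in the Appendix.

\section{Model and Estimator}\label{sc:model}

We use the model and notation of LS. For $i=1,\dots,N$,
\[
y_i=X_i'\beta+\eps_i,\qquad X_i=f(z_i)+u_i .
\]
The vector $X_i$ has fixed dimension $d$. It contains $d_2\ge0$ exogenous regressors, which are part of $z_i$ and for which the corresponding coordinates of $u_i$ are zero. Put $f_i=f(z_i)$. Stacking observations gives the $N$-vectors $y,\eps$ and the $N\times d$ matrices $X,f,u$. We write $Z=(z_1,\dots,z_N)$.

There are $K=K(N)$ excluded instruments $\psi_1(z_i),\dots,\psi_K(z_i)$, and hence $M=\binom Kk$ subsets of size $k=k(N)$. The vector $Z^k_{m,i}$ consists of the $m$th subset and the exogenous regressors. Let $Z_m^k$ be the $N\times(k+d_2)$ matrix with rows $Z^{k\prime}_{m,i}$, and let $P_m^k$ be the orthogonal projection onto its column space. The CSA-2SLS estimator is
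\[
\what\beta=(X'P^kX)^{-1}X'P^ky,\qquad P^k=\frac1M\sum_{m=1}^MP_m^k .
\]
When every $Z_m^k$ has full column rank, $P^k$ inherits from the $P^k_m$ the properties
\begin{equation}\label{eq:P}
P^k=P^{k\prime},\qquad 0\le P^k\le I,\qquad \tr P^k=k+d_2 .
\end{equation}
Inequalities between symmetric matrices are in the positive semidefinite order, and $\|\cdot\|$ is the Frobenius norm.

\section{Approximate MSE}\label{sc:mse}

We work under the following conditions.

\begin{assumption}\label{A1}\
\begin{enumerate}
\item[(i)] The observations $(y_i,X_i,z_i)$ are i.i.d.\ and have four finite moments, and $\sigma_\eps^2=E[\eps_i^2]>0$.
\item[(ii)] Both $\eps_i$ and $u_i$ have mean zero given $z_i$.
\item[(iii)] For each coordinate $u_{ia}$ of $u_i$ and all integers $r,s\ge0$ with $r+s\le4$, the moment $E[\eps_i^ru_{ia}^s|z_i]$ is a finite constant.
\item[(iv)] The function $f(\cdot)$ is bounded.
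\item[(v)] The matrix $\overline H=E[f_if_i']$ is invertible.
\item[(vi)] With probability approaching one, every $Z_m^k$ has full column rank.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
Along the sequence $k=k(N)$,
\[
\delta_N=\frac1M\sum_{m=1}^M\inf_{\Pi}E\|f_i-\Pi'Z^k_{m,i}\|^2\to0 .
\]
\end{assumption}

Assumption \ref{A1} is Assumption 1 of LS without its part (vii), the leverage condition $\max_iP^k_{ii}\xrightarrow{p}0$. LS phrase Assumption \ref{A2} through thresholds: for each $c>0$, the average approximation error is eventually below $c$ when $k(N)$ is at least some $\underline k(N)$. For the subset sizes so admitted this says $\delta_N\to0$, which is the form used in the proof of their Lemma 2(i).

Let $\sigma_{u\eps}=E[u_i\eps_i|z_i]$, $H=f'f/N$, and $P_f=f(f'f)^{-1}f'$. Define
\[
V(k)=\frac{f'(I-P^k)(I-P_f)(I-P^k)f}{N},\qquad
B(k)=\sigma_{u\eps}\sigma_{u\eps}'\frac{k^2}{N}+\sigma_\eps^2V(k).
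\]
The following is Theorem 1 of LS, with a rate added.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold with $\sigma_{u\eps}\ne0$, and let $k\to\infty$ and $k^2/N\to0$. Then
\begin{align}
N(\what\beta-\beta)(\what\beta-\beta)'&=\what Q(k)+\what r(k),\label{eq:m1}\\
E[\what Q(k)|Z]&=\sigma_\eps^2H^{-1}+S(k)+T(k),\label{eq:m2}\\
\frac{\|\what r(k)\|+\|T(k)\|}{\tr S(k)}&=o_p(1),\label{eq:m3}
\end{align}
where
\[
S(k)=H^{-1}B(k)H^{-1}.
\]
The ratio in \eqref{eq:m3} is in fact $O_p(k^{-1/2}+\delta_N)$.
\end{theorem}

The matrix $\what Q(k)$ is explicit. Let $g=P^kf$ be the first-stage fit that would be obtained if $u$ were zero, and put
\[
G=\frac{g'f}{N}=\frac{f'P^kf}{N},\qquad D=\frac{g'u+u'g}{N}.
\]
We take
\begin{equation}\label{eq:Q}
\what Q(k)=(\ell+q)(\ell+q)',\qquad
\ell=G^{-1}\frac{g'\eps}{\sqrt N},\qquad
q=G^{-1}\left(\frac{u'P^k\eps}{\sqrt N}-D\ell\right).
\end{equation}
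The vectors $\ell$ and $q$ are the terms of degree one and two in the Taylor expansion of $\sqrt N(\what\beta-\beta)$ in the errors $(\eps,u)$. Thus \eqref{eq:m2} is the conditional MSE of the second-order Nagar approximation. The variance of $\ell$ accounts for $\sigma_\eps^2H^{-1}$ and for the term in $V(k)$. The squared mean of $q$ accounts for the term in $k^2/N$.

\section{Approximate MSE in Other Settings}\label{sc:other}

Assumption \ref{A2} serves only to show that $G$ is close to $H$. If $G$ is left in the formula, it is enough that $G$ stays away from singularity.

\begin{theorem}\label{T2}
In Theorem \ref{T1}, replace Assumption \ref{A2} by the condition that $G$ is invertible with probability approaching one and $G^{-1}=O_p(1)$. Then \eqref{eq:m1}--\eqref{eq:m3} hold with
\[
S_G(k)=G^{-1}B(k)G^{-1}
\]
in place of $S(k)$, and the ratio in \eqref{eq:m3} is $O_p(k^{-1/2})$.
\end{theorem}

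\subsection{Irrelevant Instruments}

Divide the $M$ subsets into classes $\mathcal M_1$ and $\mathcal M_2$ of sizes $M_1$ and $M_2$. In LS, $\mathcal M_1$ consists of the subsets that contain at least $d$ relevant instruments.

\begin{assumption}\label{A3}\
\begin{enumerate}
\item[(i)] Assumption \ref{A2} holds with the average taken over $\mathcal M_1$ only.
\item[(ii)] The ratio $M_1/M$ is bounded away from zero.
\item[(iii)] $(MN)^{-1}\sum_{m\in\mathcal M_2}f'P_m^kf\xrightarrow{p}0$.
\end{enumerate}
\end{assumption}

Assumption 4 of LS consists of (i), (ii), and $M_2/M=o(k^{-1/2})$. The last condition implies (iii), because the matrix in (iii) lies between $0$ and $(M_2/M)H$. The next result therefore contains their Theorem 3.

\begin{corollary}\label{C1}
In Theorem \ref{T1}, replace Assumption \ref{A2} by Assumption \ref{A3}. Then \eqref{eq:m1}--\eqref{eq:m3} hold with $(M/M_1)^2S(k)$ in place of $S(k)$.
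\end{corollary}

\subsection{Orthogonal Instruments}\label{sc:orth}

Suppose that $d_2=0$ and that the instruments are orthogonal in the sample. Each instrument belongs to a fraction $k/K$ of the subsets, so $P^k=(k/K)P^K$ and, as LS observe, $\what\beta$ does not depend on $k$. Here $G$ is proportional to $k$ and $B(k)$ to $k^2$. Hence $S_G(k)=S_G(K)$ exactly, and the criterion of Theorem \ref{T2} shares the invariance of the estimator.

Orthogonal instruments also show why the normalization in \eqref{eq:m3} needs care. The proof in LS bounds the remainder by $o_p(k^2/N+\Delta_k)$, where $\Delta_k=\|(I-P^k)f\|^2/N$. This gives the stated conclusion when $\Delta_k=O_p(\tr S(k))$, but the assumptions do not imply that relation.

For an example, let $d=1$, $d_2=0$, and $\Pr(z_i=j)=2^{-j}$ for $j\ge1$. Let $(\eps_i,u_i)$ be a correlated, centered normal pair independent of $z_i$. Take
\[
\psi_j(z)=1\{z=j\},\qquad f(z)=\psi_1(z),\qquad K=\lfloor\tfrac12\log_2N\rfloor,\qquad k=K-1 .
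\]
Each of the first $K$ cells has expected size at least $\sqrt N$. By Chebyshev's inequality, all of them contain at least $\sqrt N/2$ observations with probability at least $1-4K/\sqrt N$. So Assumption \ref{A1} and the leverage condition hold. Only one of the $K$ subsets omits $\psi_1$, so $\delta_N=1/(2K)$ and Assumption \ref{A2} holds. Since $P^kf=(k/K)f$, we have $V(k)=0$ and $\Delta_k=H/K^2$, where $H\xrightarrow{p}1/2$. Consequently
\[
\frac{\Delta_k}{S(k)}=\frac{H^3N}{\sigma_{u\eps}^2k^2K^2}\xrightarrow{p}\infty .
\]
The quantity $\Delta_k$ counts a rescaling of $f$ as approximation error, although rescaling an instrument does not change the estimator. In \eqref{eq:Q} the rescaling is absorbed by $G$, and $\Delta_k$ never arises.

\appendix
\section*{Appendix}
\section{Proofs and a Lemma}

Write $P=P^k$. The symbols $E_Z$, $\Var_Z$, and $\Cov_Z$ denote moments given $Z$, and $C$ is a generic constant. Bounds on conditional moments are turned into $O_p$ bounds by the conditional Markov inequality.

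\subsection{Proof of Theorem \ref{T1}}

We measure errors against
\[
\rho=k^2/N+\tr V(k).
\]
The matrix $B(k)$ is positive semidefinite with trace $\|\sigma_{u\eps}\|^2k^2/N+\sigma_\eps^2\tr V(k)$, and both coefficients are positive. Also $B(k)=HS(k)H$ with $H$ bounded. Hence
\begin{equation}\label{eq:rho}
\|B(k)\|\le C\rho,\qquad \rho\le C\tr B(k),\qquad \rho\le C\tr S(k).
\end{equation}
By \eqref{eq:P} and Assumption \ref{A1}(iv), we also have $\|g\|^2\le\|f\|^2\le CN$.

\paragraph{Step 1: $G$ is close to $H$.}
The matrix $H-G$ is positive semidefinite. For any matrices $\Pi_m$, the least squares property gives
\[
\tr(H-G)=\frac1{MN}\sum_m\|(I-P_m^k)f\|^2\le\frac1{MN}\sum_m\|f-Z_m^k\Pi_m\|^2 .
\]
Thus $E\tr(H-G)\le\delta_N$. Since $H\xrightarrow{p}\overline H$, it follows that
\begin{equation}\label{eq:G}
H^{-1}=O_p(1),\qquad G^{-1}=O_p(1),\qquad G^{-1}-H^{-1}=O_p(\delta_N).
\end{equation}
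From now on we work on the event that \eqref{eq:P} holds and $G$ and $H$ are invertible. It depends only on $Z$ and its probability tends to one. Outside it we set $\what Q(k)=0$.

\paragraph{Step 2: the linear term.}
Regress $g$ on $f$ to obtain $g=fH^{-1}G+R$. The residual is $R=(I-P_f)Pf=-(I-P_f)(I-P)f$, so $f'R=0$ and $R'R/N=V(k)$. Substituting in \eqref{eq:Q},
\[
\ell=\ell_0+\ell_1,\qquad \ell_0=H^{-1}\frac{f'\eps}{\sqrt N},\qquad \ell_1=G^{-1}\frac{R'\eps}{\sqrt N}.
\]
Given $Z$, the two parts have mean zero, and they are uncorrelated because $E_Z[\eps\eps']=\sigma_\eps^2I$ and $f'R=0$. Therefore
\begin{equation}\label{eq:GM}
\Var_Z(\ell)=\Var_Z(\ell_0)+\Var_Z(\ell_1)=\sigma_\eps^2H^{-1}+\sigma_\eps^2G^{-1}V(k)G^{-1}.
\end{equation}

\paragraph{Step 3: the bilinear term.}
By definition,
\[
\sqrt N\,q=G^{-1}u'P\eps-N^{-1}G^{-1}(g'u+u'g)G^{-1}g'\eps .
\]
Each coordinate is a linear combination of a fixed number of forms $w'A\eps$, where $w$ is a column of $u$. The coefficients are products of entries of $G^{-1}$, so they depend only on $Z$ and are $O_p(1)$. Two kinds of matrix $A$ occur.
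\begin{itemize}
\item In the first term $A=P$. By \eqref{eq:P}, $\|A\|^2\le\tr A=\sum_i|A_{ii}|=k+d_2$.
\item In the second term $A=ab'/N$, where $a$ and $b$ are columns of $g$. Both $\|A\|$ and $\sum_i|A_{ii}|$ are at most $\|a\|\|b\|/N\le C$.
\end{itemize}
The three parts of Lemma \ref{L1} below now give, in order,
\begin{equation}\label{eq:q}
E_Zq=G^{-1}\sigma_{u\eps}\frac{k}{\sqrt N}+O_p\Big(\frac1{\sqrt N}\Big),\qquad
\Var_Z(q)=O_p\Big(\frac kN\Big),\qquad
\Cov_Z(\ell_0,q)=O_p\Big(\frac kN\Big).
\end{equation}

\paragraph{Step 4: the remainder $\what r(k)$.}
Let $\theta=\sqrt N(\what\beta-\beta)$ and $W=u'Pu/N$. Then $X'PX/N=G+D+W$ and $X'P\eps/\sqrt N=G(\ell+q)+D\ell$. The equation defining $\what\beta$ therefore reads
\begin{equation}\label{eq:exact}
(G+D+W)(\theta-\ell-q)=-Dq-W(\ell+q).
\end{equation}
From $E_Z\|g'\eps\|^2+E_Z\|g'u\|^2\le C\|g\|^2$ we get $\ell=O_p(1)$ and $D=O_p(N^{-1/2})$. From $W\ge0$ and $E_Z\tr W\le C\tr P/N$ we get $W=O_p(k/N)$. By \eqref{eq:q}, $q=O_p(k/\sqrt N)=o_p(1)$. Hence $(G+D+W)^{-1}=O_p(1)$, and \eqref{eq:exact} gives $\theta=\ell+q+O_p(k/N)$. Since $\ell+q=O_p(1)$ and $k/N\le\rho/k$,
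\begin{equation}\label{eq:r}
\what r(k)=\theta\theta'-(\ell+q)(\ell+q)'=O_p(k/N)=O_p(\rho/k).
\end{equation}

\paragraph{Step 5: the mean of $\what Q(k)$.}
As $E_Z\ell=0$,
\[
E_Z\what Q(k)=\Var_Z(\ell)+(E_Zq)(E_Zq)'+\Var_Z(q)+\Cov_Z(\ell,q)+\Cov_Z(q,\ell).
\]
Everything on the right is given by \eqref{eq:GM} and \eqref{eq:q}, except for the covariance of $\ell_1$ and $q$. Their variances are $O_p(\rho)$ and $O_p(\rho/k)$, so that covariance is $O_p(\rho/\sqrt k)$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:EQ}
E_Z\what Q(k)=\sigma_\eps^2H^{-1}+G^{-1}B(k)G^{-1}+O_p(\rho/\sqrt k).
\end{equation}
By \eqref{eq:rho} and \eqref{eq:G}, $G^{-1}B(k)G^{-1}=S(k)+O_p(\rho\,\delta_N)$. Together with \eqref{eq:r}, this shows that $\|\what r(k)\|+\|T(k)\|=O_p\big(\rho\,(k^{-1/2}+\delta_N)\big)$. The bound $\rho\le C\tr S(k)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

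The derivation of \eqref{eq:r} and \eqref{eq:EQ} used only the first two bounds in \eqref{eq:G}. The first follows from Assumption \ref{A1}, and the second is now a hypothesis. Since $0\le G\le H$, the matrix $G$ is bounded. So $B(k)=GS_G(k)G$ and \eqref{eq:rho} give $\rho\le C\tr S_G(k)$. The result follows from \eqref{eq:r} and \eqref{eq:EQ}. \qed

\subsection{Proof of Corollary \ref{C1}}

Step 1, applied to the average over $\mathcal M_1$, gives $(M_1N)^{-1}\sum_{m\in\mathcal M_1}f'P_m^kf=H+o_p(1)$. By Assumption \ref{A3}(iii), $G=(M_1/M)H+o_p(1)$. By Assumption \ref{A3}(ii), $G^{-1}=(M/M_1)H^{-1}+o_p(1)=O_p(1)$. Hence \eqref{eq:r} and \eqref{eq:EQ} hold, and $G^{-1}B(k)G^{-1}=(M/M_1)^2S(k)+o_p(\rho)$. The result follows from \eqref{eq:rho} and $M/M_1\ge1$. \qed

\subsection{Lemma}

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold. Let $w$ be a column of $u$, and let $A$ be an $N\times N$ matrix that depends only on $Z$. Then, with $C$ independent of $A$ and $N$,
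\begin{enumerate}
\item[(i)] $E_Z[w'A\eps]=E[w_1\eps_1]\tr A$,
\item[(ii)] $\Var_Z(w'A\eps)\le C\|A\|^2$,
\item[(iii)] $\|\Cov_Z(f'\eps,\,w'A\eps)\|\le C\sum_i|A_{ii}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z$, the pairs $(w_i,\eps_i)$ are independent and centered, with bounded fourth moments. A product of these variables therefore has mean zero if some index occurs in it exactly once. This gives (i). It also gives
\[
\Cov_Z(f'\eps,\,w'A\eps)=\sum_if_iA_{ii}E_Z[w_i\eps_i^2],
\]
and (iii) follows because $f_i$ is bounded.

For (ii), suppose that $\{i,j\}\ne\{s,t\}$. If $i=j$ and $s=t$, then $w_i\eps_j$ and $w_s\eps_t$ are independent. Otherwise we may assume $i\ne j$. One of $i,j$ then lies outside $\{s,t\}$, so both $w_i\eps_j$ and $w_i\eps_jw_s\eps_t$ have mean zero. In either case $w_i\eps_j$ and $w_s\eps_t$ are uncorrelated. The remaining covariances are bounded, so
\[
\Var_Z(w'A\eps)\le C\sum_{i,j}\big(A_{ij}^2+|A_{ij}A_{ji}|\big)\le2C\|A\|^2 .\qedhere
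\]
\end{proof}

\end{document}
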